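# A Characterisation of Saddle-Avoiding Multi-Convex Splitting Schemes with Application to Real-Time NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting scheme of Hours and Jones follows a critical point of a parametric multi-convex program by means of $M$ Gauss–Seidel sweeps and one multiplier update per time step. This paper asks whether the point being followed has to be a minimiser. It does not: for every $M$, every penalty and all proximal weights, there is a bi-convex quadratic program on which the scheme stably tracks the global maximiser. The cause is the order of the block updates. An order makes all regular non-minimisers unstable if and only if its restriction to every pair of coupled blocks is a palindrome. For any other order, the Morse indices that can occur at attracting non-minimisers are exactly the positive even integers. The cheapest safe order is determined, the effect of the tuning parameters is analysed, and a four-variable example is given.

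## I. Introduction

In real-time nonlinear model predictive control (NMPC), the optimiser is interrupted after a fixed amount of work and warm-started at the next sampling instant. Its output is usually judged by a KKT residual. This test is only meaningful if the optimiser cannot settle on a saddle or a maximiser. The analysis of the truncated augmented Lagrangian schemes of Hours and Jones [1], [2] rests on strong regularity, which holds at non-degenerate saddles and maximisers as well as at minimisers. It is therefore natural to ask which of these points the scheme can track.

Existing results suggest that only minimisers can be tracked. Without a multiplier update, block coordinate descent and alternating minimisation avoid strict saddles [3], [4]. Under linear constraints, Hong, Razaviyayn and Lee [5] proved the same for a gradient primal-dual method and for a gradient ADMM with separable cost, and Li, Zhu and Li [6] recently did so for Bregman ADMM. For multi-affine constraints, [7] proves convergence to stationary points, and the local analysis of non-convex ADMM in [8] starts from a minimiser. Two related failures are known. A cyclic order can destabilise the minimiser of a three-block convex program [9], and gradient descent-ascent can have spurious attractors in general min-max problems [10]. Neither exhibits a block-minimising multiplier method that is attracted by a constrained saddle, and I am not aware of an earlier example.

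In this paper, it is shown that this happens with two blocks, for every tuning of the scheme in [1], and even at a global maximiser. The primal loop on its own is unstable at such a point, but the multiplier update acts as an integral feedback that stabilises it. The main result identifies exactly the update orders for which this is impossible, on any coupling graph. Its sufficiency part combines the eigenvalue argument of [5] with the symmetry of forward-backward sweeps, which is familiar from convex programming [11]. The main contribution is the converse, which constructs an attracting maximiser for every remaining order.

Sections II and III fix the setting. In Section IV, the scheme is linearised and odd indices are ruled out. The characterisation is proven in Section V. Section VI gives the cost of a safe order and the effect of tuning, and Section VII contains an explicit example.

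## II. Background definitions

The spectral radius of a matrix is denoted by $\operatorname{spr}$. The *index* of a symmetric matrix is its number of negative eigenvalues.

**Definition 1 (Update order).** An *order* is a finite word $\sigma=(i_1,\dots,i_\ell)$ in the letters $1,\dots,P$ in which every letter occurs. Given a graph $\Gamma$ on these letters, $\sigma$ is *$\Gamma$-palindromic* if, for every edge $\{i,j\}$, deleting all letters other than $i$ and $j$ leaves a palindrome.

**Lemma 1 (Inertia theorem, [12]).** *If $S$ is symmetric and $SJ+J^\top S\prec0$, then $J$ has no eigenvalue on the imaginary axis, and the number of its eigenvalues with positive real part is the index of $S$.*

Hurwitz's theorem is used in the following form. If analytic functions converge locally uniformly to a function with an isolated zero of multiplicity $q$, then exactly $q$ of their zeros converge to that zero.

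## III. Tracking critical points of multi-convex parametric programs

### A. Problem formulation

Consider the program

$$
\text{minimise } f(z_1,\dots,z_P)\quad\text{s.t.}\quad g(z,s)=0,\quad z_i\in\mathcal Z_i,\ i=1,\dots,P,\tag{1}
$$

where $s$ is a parameter and $g$ takes values in $\mathbb R^m$.

**Assumption 1.** The functions $f$ and $g$ are $C^2$. In each block $z_i$, $f$ is convex and $g$ is affine. Each $\mathcal Z_i$ is defined by finitely many convex $C^2$ inequalities, possibly none.

The program has *coupling graph* $\Gamma$ if $f$ is a sum of terms such that each term, and each component of $g$, depends only on blocks that are pairwise adjacent in $\Gamma$. The complete graph imposes no restriction.

Let $w^*=(z^*,\mu^*)$ be a KKT point for the parameter $s^*$, where $\mu^*$ is the multiplier of $g$. In each block, choose orthonormal coordinates on the subspace tangent to the active inequalities, and let $n$ be the total dimension. In these coordinates, let $A=[A_1\cdots A_P]$ be the Jacobian of $g$, and let $H$ be the Hessian of the full Lagrangian, inequality terms included. Assumption 1 gives $H_{ii}\succeq0$. The columns of $N$ form an orthonormal basis of $\ker A$.

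**Definition 2 (Regular critical point).** The point $w^*$ is *regular* if the gradients of the equalities and active inequalities are linearly independent, strict complementarity holds, and $N^\top HN$ is nonsingular. Its *index* is that of $N^\top HN$.

A regular point is strongly regular and lies on a $C^1$ branch $w^*(s)$. It is a local minimiser if and only if its index is zero.

### B. A splitting scheme with an arbitrary update order

Let $L_\rho(z,\mu,s)=f(z)+\mu^\top g(z,s)+\frac\rho2\|g(z,s)\|^2$ with $\rho>0$, and let $\alpha_1,\dots,\alpha_P>0$.

**Algorithm 1.** Given $w_k=(z,\mu)$, the parameter $s_{k+1}$ and an order $\sigma$:

1. For $i=i_1,\dots,i_\ell$ in turn, replace $z_i$ by the minimiser over $\zeta\in\mathcal Z_i$ of
$$L_\rho(z_1,\dots,\zeta,\dots,z_P,\mu,s_{k+1})+\tfrac{\alpha_i}2\|\zeta-z_i\|^2 .$$
2. Return $w_{k+1}=\big(z,\ \mu+\rho g(z,s_{k+1})\big)$.

The scheme of [1] is the case $\sigma=(1,\dots,P)^M$, where the power denotes repetition. One time step is written $w_{k+1}=\Phi(w_k,s_{k+1})$.

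## IV. Theoretical tools

### A. Linearisation at a regular critical point

Put $Q=H+\rho A^\top A$. Let $R_i$ be the $n\times n$ matrix whose only nonzero block is $(Q_{ii}+\alpha_iI)^{-1}$, in position $(i,i)$. Define

$$
W=\sum_{q=1}^{\ell}(-1)^{q-1}\sum_{l_1<\dots<l_q}R_{i_{l_q}}Q\cdots QR_{i_{l_2}}QR_{i_{l_1}},\tag{2}
$$

so that $K:=I-WQ=(I-R_{i_\ell}Q)\cdots(I-R_{i_1}Q)$. Let $T$ be the matrix of the linear map

$$
z^+=z-W(Qz+A^\top\mu),\qquad \mu^+=\mu+\rho Az^+ .\tag{3}
$$

**Lemma 2 (Linearisation).** *Near a regular point, $\Phi$ is $C^1$, and $D_w\Phi(w^*,s^*)$ has the same nonzero eigenvalues as $T$. If $\operatorname{spr}T<\beta<1$, there are a norm and a constant $C$ such that*

$$
\|w_{k+1}-w^*(s_{k+1})\|\le\beta\|w_k-w^*(s_k)\|+C\|s_{k+1}-s_k\|\tag{4}
$$

*whenever $w_k$ is near $w^*$ and $s_k,s_{k+1}$ are near $s^*$.*

*Proof.* At the reference point, subproblem $i$ is strongly convex. Its solution $z_i^*$ satisfies linear independence and strict complementarity. By the implicit function theorem applied to its KKT system [13], the solution is $C^1$ in the data and keeps its active set. Differentiating this system along the active manifold gives the update $z\leftarrow z-R_i(Qz+A^\top\mu)$. Composing these updates and the dual step gives (3). As $\Phi$ takes its values in the active manifold, the remaining eigenvalues of $D_w\Phi$ are zero.

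If $\operatorname{spr}T<\beta$, choose a norm in which $\|D_w\Phi\|\le\beta$ near $(w^*,s^*)$. Then (4) follows from $\Phi(w^*(s),s)=w^*(s)$ and the Lipschitz continuity of $w^*(\cdot)$. ∎

A regular point is called *attracting* if $\operatorname{spr}T<1$, and *unstable* if $\operatorname{spr}T>1$. An attracting point is tracked in the sense of [1], since (4) is the contraction estimate sought there, in an adapted norm. An unstable point is Lyapunov unstable even for a constant parameter.

### B. Properties of the primal loop

The first assertion below is the classical energy argument for Gauss–Seidel iterations.

**Lemma 3.** *For every order:*

*(a) $\Delta:=W+W^\top-W^\top QW\succ0$. Hence $B:=W^{-1}$ exists and $B+B^\top\succ Q$.*

*(b) The only possible eigenvalue of $K$ on the unit circle is $1$. If $Q$ has positive index, then $\operatorname{spr}K>1$.*

*(c) $\det W>0$. If $W$ is symmetric, then $B\succ0$ and $B\succ Q$.*

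*Proof.* (a) Apply the block updates to the function $d\mapsto v^\top d+\frac12d^\top Qd$, starting from $d=0$. They end at $d=-Wv$, where the value is $-\frac12v^\top\Delta v$. A step $e$ in block $i$ lowers the value by $\frac12e^\top(Q_{ii}+2\alpha_iI)e$. If all steps vanish, then $v=0$, because every block is visited. Thus $\Delta\succ0$, which forces $W$ to be injective, and $B^\top\Delta B=B+B^\top-Q$.

(b) One has $Q-K^\top QK=Q\Delta Q$. If $Kz=\kappa z$ with $|\kappa|=1$ and $z\ne0$, this identity gives $Qz=0$, so $\kappa=1$. It also gives $c>0$ such that $(Kz)^\top Q(Kz)\le z^\top Qz-c|z^\top Qz|$ for all real $z$. Hence $K^jz$ grows geometrically when $z^\top Qz<0$.

(c) Multiply all $\alpha_i$ by $t\ge1$. By (a), $W$ remains nonsingular. By (2), $tW$ tends to a positive diagonal matrix as $t\to\infty$. Therefore $\det W>0$.

The second assertion is needed, and is to be understood, for orders whose matrix $W$ is symmetric for all values of the weights. In that case the same deformation gives $W\succ0$. The symmetric matrix $I-W^{1/2}QW^{1/2}$ is similar to $K$, which is nonsingular since $\det(I-R_iQ)=\det\big(\alpha_i(Q_{ii}+\alpha_iI)^{-1}\big)>0$. This symmetric matrix tends to $I$ as $t\to\infty$, so it is positive definite for all $t$. Equivalently, $B\succ Q$. ∎

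From (3),

$$
\det(\lambda I-T)=\det W\,\det D(\lambda),\qquad
D(\lambda)=\begin{bmatrix}(\lambda-1)B+Q&A^\top\\-\lambda\rho A&(\lambda-1)I\end{bmatrix}.\tag{5}
$$

**Lemma 4 (Parity).** *If $A$ has full row rank, then*

$$
\det(I-T)=\rho^m\det W\,\det(AA^\top)\,\det(N^\top HN).\tag{6}
$$

*Consequently, a regular point of odd index is unstable for every order and tuning.*

*Proof.* Evaluate (5) at $\lambda=1$ in an orthonormal basis that extends $N$, and use $N^\top QN=N^\top HN$. If the index is odd, the characteristic polynomial of $T$ is negative at $1$, so it has a root larger than $1$. ∎

## V. Stability analysis of non-minimising critical points

### A. Palindromic orders

**Lemma 5.** *Let (1) have coupling graph $\Gamma$ and let $\sigma$ be $\Gamma$-palindromic. Then every regular point of positive index is unstable. A regular point at which $H+\frac\rho2A^\top A\succ0$ is attracting.*

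*Proof.* By (2), reversing the order transposes $W$. Exchanging two consecutive distinct letters $i,j$ that are not adjacent in $\Gamma$ leaves $W$ unchanged, since $R_iQR_j=0$.

Two words with the same letter counts and the same restrictions to all edges are related by such exchanges. This is the projection lemma for partially commutative words. To see it, let $i$ be the first letter of one word. In the other word, no neighbour of $i$ precedes the first $i$. That letter can therefore be moved to the front and cancelled, and induction applies. Applied to $\sigma$ and its reversal, this gives $W=W^\top$ for all weights. By Lemma 3(c), $B\succ0$ and $B\succ Q$.

By (5), $\lambda\neq1$ is an eigenvalue of $T$ if and only if

$$
\Pi(\lambda)=(\lambda-1)B+Q+\frac{\rho\lambda}{\lambda-1}A^\top A
$$

is singular. If $Az=0$ and $z^\top Hz<0$, then $z^\top\Pi(\lambda)z<0$ for $\lambda$ slightly larger than $1$. For large $\lambda$, $\Pi(\lambda)\succ0$. The smallest eigenvalue of this symmetric matrix thus vanishes at some $\lambda>1$.

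Now let $H+\frac\rho2A^\top A\succ0$. By (6), $1$ is not an eigenvalue of $T$. If $\Pi(\lambda)z=0$ with $z\neq0$ complex, put $b=\bar z^\top Bz$, $q=\bar z^\top Qz$ and $r=\rho\|Az\|^2$. Then $b>q>0$, $0\le r<2q$, and

$$
b(\lambda-1)^2+q(\lambda-1)+r\lambda=0 .
$$

If $r=0$, then $\lambda=1-q/b\in(0,1)$. Otherwise this real quadratic is positive at $\pm1$ and the product of its roots is $1-q/b\in(0,1)$. Both roots then lie in the open unit disc. ∎

### B. An auxiliary two-variable program

In this subsection and the next, $\sigma$ is a word of length $\ell$ in the letters $1,2$ that is **not** a palindrome, and $\rho=\alpha_1=\alpha_2=1$. For a single constraint $A=a^\top$, formula (5) reads

$$
\det(\lambda I-T)=\lambda\det(\lambda I-K)\,\varphi(p),\qquad
\varphi(p)=\frac p{1+p}+a^\top(\lambda I-K)^{-1}Wa,\tag{7}
$$

where $p=\lambda-1$. If $Q$ is a direct sum over groups of variables, the last term of $\varphi$ is the sum of the contributions of these groups.

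A *cell* is a group consisting of one variable $x$ from block 1 and one variable $y$ from block 2, with

$$
Q(c)=\begin{bmatrix}1&-c\\-c&1\end{bmatrix}.
$$

Its matrix $K(c)$ is the composition, in the order $\sigma$, of the maps $x\leftarrow(x+cy)/2$ and $y\leftarrow(y+cx)/2$. Thus $\det K(c)=2^{-\ell}$, and $K(1)$ fixes $(1,1)^\top$. For $c$ near $1$, the eigenvalues of $K(c)$ are $1+\tau(c)$ and $2^{-\ell}/(1+\tau(c))$, where $\tau$ is real analytic and $\tau(1)=0$. By Lemma 3(b), $\tau(c)>0$ for $c>1$.

With constraint coefficients $a\in\mathbb R^2$, the cell contributes

$$
\frac{\operatorname{res}(a)}{p-\tau(c)}+h_a(p)
$$

to $\varphi$, where $h_a$ is analytic and $O(\|a\|^2)$ on $|p|\le\frac12$, uniformly for $c$ near $1$. The next lemma is the only place where the asymmetry of $\sigma$ is used.

**Lemma 6 (Residues of both signs).** *There is a constant $C$ such that, for all $c>1$ close to $1$ and all $r>0$:*

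*(a) some $a$ with $\|a\|^2\le Cr$ satisfies $\operatorname{res}(a)=r$ and $h_a=0$;*

*(b) some $a$ with $\|a\|^2\le Cr/\tau(c)^2$ satisfies $\operatorname{res}(a)=-r$.*

*Proof.* Let $v$ and $u$ be right and left eigenvectors of $K(c)$ for $1+\tau$, normalised by $v_1=1$ and $u^\top v=1$. They are analytic in $c$. Since $Q(1)\succeq0$, Lemma 3(a) shows that $W+W^\top$ is uniformly positive definite near $c=1$. If $a$ is a multiple of $u$, the contribution of the cell is exactly $a^\top Wa/(p-\tau)$. This proves (a).

In general, $\operatorname{res}(a)=(a^\top v)(a^\top W^\top u)$. The reversed order has iteration matrix $\tilde K=I-W^\top Q$, and $\tilde KW^\top=W^\top K^\top$. Hence $W^\top u=\omega\tilde v$, where $\tilde v$ is the eigenvector of $\tilde K$ for $1+\tau$ with $\tilde v_1=1$. At $c=1$ one has $\tilde v=v$ and $\omega=u^\top Wu>0$. Thus

$$
\operatorname{res}(a)=\omega\,(a^\top v)(a^\top\tilde v),
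$$

with $\omega$ positive and bounded away from zero.

Put $e=c-1$, and write $v_2=1+de+O(e^2)$ and $\tilde v_2=1+\tilde de+O(e^2)$. Let $\varsigma_l=-1$ if $i_l=1$, and $\varsigma_l=1$ if $i_l=2$. On a vector $(x,y)=(1,1)+O(e)$, the $l$-th update replaces $y-x$ by $\frac12(y-x+\varsigma_le)+O(e^2)$. Since $Kv=(1+O(e))v$, it follows that

$$
(1-2^{-\ell})\,d=\sum_{l=1}^\ell2^{-l}\varsigma_{\ell+1-l},\qquad
(1-2^{-\ell})\,\tilde d=\sum_{l=1}^\ell2^{-l}\varsigma_l .
$$

As $\sigma$ is not a palindrome, some of the differences $\varsigma_{\ell+1-l}-\varsigma_l\in\{0,\pm2\}$ are nonzero. The first nonzero one outweighs all later ones, so $d\ne\tilde d$.

Therefore $\|[v\ \tilde v]^{-1}\|=O(1/e)=O(1/\tau)$. The solution $a$ of $a^\top v=-a^\top\tilde v=\sqrt{r/\omega}$ proves (b). ∎

### C. An attracting maximiser

The construction first creates a triple eigenvalue of $T$ at $1$. A small negative residue then moves all three eigenvalues into the unit disc.

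**Lemma 7 (An attracting saddle).** *There are a symmetric $5\times5$ matrix $Q$ with $Q_{11}=I_2$ and $Q_{22}=I_3$, and a vector $a$ with $0<\|a\|<1$, such that $\operatorname{spr}T<1$ and the restriction of $Q$ to $\ker a^\top$ is nonsingular with index $2$.*

*Proof.* Let $Q$ be the direct sum of two cells, with parameters $c_1,c_2>1$, and of one further variable in block 2 with diagonal entry $1$.

*Step 1: a double zero.* Let $\ell_2$ be the number of occurrences of the letter 2, and put $\theta=(1-2^{-\ell_2})^{-1}\in(1,2]$. With coefficient $\sqrt\gamma$, the single variable contributes $\gamma/(1+\theta p)$ to $\varphi$. Put $\eta=\tau(c_2)$ and apply Lemma 6(a) to the second cell. Without the first cell, $\varphi$ equals

$$
\psi(p)=\frac p{1+p}+\frac\gamma{1+\theta p}+\frac r{p-\eta}.
$$

For $\gamma=\gamma_0:=\eta/(1+\theta\eta)$ and $r=r_0:=\eta\gamma_0$, and with $\chi=1+1/\eta-\theta$, one obtains

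$$
\psi(p)=\frac{p^2(\theta p+\chi\eta)}{(1+p)(1+\theta p)(p-\eta)}=-\chi p^2+O(p^3).\tag{8}
$$

Fix $c_2$ so close to $1$ that $\eta<1$ and $\gamma_0+Cr_0<\frac12$. Then $0<\chi\eta<1$.

*Step 2: adding the first cell.* Let $c_1\downarrow1$ and write $\tau=\tau(c_1)$. By Lemma 6(b), the first cell can be given the residue $-8\chi\tau^3$, using coefficients of squared norm $O(\tau)$. Its remainder $h$ is $O(\tau)$ near $p=0$, and so are the derivatives of $h$, by Cauchy's estimates. Choose $(\gamma,r)$ such that

$$
(\psi+h)(0)=-7\chi\tau^2,\qquad(\psi+h)'(0)=-4\chi\tau .
$$

This is a linear system with determinant $-(1+\theta\eta)/\eta^2\neq0$. Its solution tends to $(\gamma_0,r_0)$. For small $\tau$ it is therefore positive, and the full coefficient vector satisfies $0<\|a\|<1$.

Taylor's formula gives, locally uniformly in $\xi\ne1$,

$$
\frac{\varphi(\tau\xi)}{\tau^2}\longrightarrow-\chi\Big(\xi^2+4\xi+7+\frac8{\xi-1}\Big)=-\chi\frac{(\xi+1)^3}{\xi-1}.
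$$

By (7) and Hurwitz's theorem, $T$ has three eigenvalues of the form $1-\tau+o(\tau)$. They lie in the open unit disc for small $\tau$.

*Step 3: the other eigenvalues.* By (7) and (8), the six eigenvalues of $T$ converge to

$$
1,\quad1,\quad1,\quad2^{-\ell},\quad\frac{2^{-\ell}}{1+\eta},\quad1-\frac{\chi\eta}\theta .
$$

The last three limits lie in $(0,1)$. Hence $\operatorname{spr}T<1$ for small $\tau$.

Finally, $\det(I-T)>0$, so by (6) the restriction of $Q$ to $\ker a^\top$ is nonsingular with even index. Since $Q$ has index $2$, its restriction to a hyperplane has index $1$ or $2$. The index is therefore $2$. ∎

The directions of positive curvature are now removed by weakly scaled constraints. This is the low-gain principle of integral control [14].

**Lemma 8 (From a saddle to a maximiser).** *With $Q$ as in Lemma 7, there is a $3\times5$ matrix $A$ of full row rank such that $\|A\|<1$, $\operatorname{spr}T<1$ and $Q$ is negative definite on $\ker A$.*

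*Proof.* On $\ker a^\top$, $Q$ has two positive and two negative eigenvalues. Choose a $5\times2$ matrix $Y$ with $a^\top Y=0$ and $Y^\top QY=I$, and let

$$
A=\begin{bmatrix}a^\top\\ \delta\,Y^\top Q\end{bmatrix},\qquad\delta>0 .
$$

This matrix has full row rank, $Q$ is negative definite on its kernel, and $\|A\|<1$ for small $\delta$. Since $Q$ is unchanged, so is $B$.

Let $D(\lambda)$ be the matrix (5) for the program of Lemma 7, which is invertible near $\lambda=1$. By a Schur complement, the new eigenvalues near $1$ are the zeros of $\det\big((\lambda-1)I+\lambda\delta^2G(\lambda)\big)$, where

$$
G(\lambda)=\begin{bmatrix}Y^\top Q&0\end{bmatrix}D(\lambda)^{-1}\begin{bmatrix}QY\\0\end{bmatrix}.
$$

As $D(1)$ maps $(Y,0)$ to $(QY,0)$, one has $G(1)=I$. Substituting $\lambda=1+\delta^2\xi$ and applying Hurwitz's theorem gives two eigenvalues $1-\delta^2+o(\delta^2)$. The other six converge to those of Lemma 7 as $\delta\to0$. ∎

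### D. Characterisation of the safe orders

The preceding lemmas combine into the main result.

**Theorem 1 (Dichotomy).** *Let a graph $\Gamma$, an order $\sigma$, a penalty $\rho>0$ and weights $\alpha_i>0$ be given.*

*(i) If $\sigma$ is $\Gamma$-palindromic, then for every program (1) with coupling graph $\Gamma$, every regular point that is not a local minimiser is unstable.*

*(ii) Otherwise, there is a program with coupling graph $\Gamma$,*

$$
\text{minimise }\tfrac12z^\top Hz\quad\text{s.t.}\quad Az=s,\quad z\in[-1,1]^n,\tag{9}
$$

*with all $H_{ii}\succ0$, whose unique global **maximiser** is a regular attracting point of index $2$ for all small $s$. Moreover, a positive integer is the index of a regular attracting point of some program with coupling graph $\Gamma$ if and only if it is even.*

*Proof.* Part (i) is contained in Lemma 5.

For (ii), the substitutions $\tilde z_i=\sqrt{\alpha_i}\,z_i$, $\tilde g=\sqrt\rho\,g$ and $\tilde\mu=\mu/\sqrt\rho$ reduce the construction to $\rho=\alpha_i=1$. The bounds are inactive near $z=0$ and play no role.

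Choose an edge on which $\sigma$ is not a palindrome. On its two blocks, take $A$ from Lemma 8 and $H=Q-A^\top A$. The diagonal blocks of $H$ are positive definite because $\|A\|<1$. Give every other block one variable, with cost $\frac12z_i^2$ and its own equality constraint fixing $z_i$. These subsystems are decoupled and are attracting by Lemma 5.

The cost is strictly concave on each two-dimensional affine set $\{Az=s\}$. Its critical point on that set is therefore the unique global maximiser, and it is interior to the box for small $s$. The matrix $T$ does not depend on $s$.

A direct sum of $q$ copies has index $2q$. Odd indices are excluded by Lemma 4. ∎

**Corollary 1.** *For all $P\ge2$, $M\ge1$, $\rho>0$ and $\alpha_i>0$, there is a multi-convex quadratic program on which the scheme of [1] satisfies the contraction estimate (4) along a branch of strict global maximisers.*

*Proof.* The restriction of $(1,\dots,P)^M$ to the letters $1,2$ begins with $1$ and ends with $2$. ∎

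**Remark 1.** The cost can be made separable and strongly convex, with all non-convexity in one bilinear constraint, as is typical of bilinear NMPC. Label the two coupled blocks $1,2$, and let $a^\top$ be the first row of $A$. Take the cost $\frac12\sum_iz_i^\top H_{ii}z_i-a^\top z$ and add $z_1^\top H_{12}z_2$ to the first constraint. At $s=0$, the point $z^*=0$, $\mu^*=(1,0,\dots,0)$ has the same $H$ and $A$ as before. It is thus an attracting strict local maximiser. In both versions, attraction persists under small $C^2$ perturbations within Assumption 1.

## VI. Application to real-time NMPC

### A. Computational aspects

Call an order *safe* for $\Gamma$ if the conclusion of Theorem 1(i) holds.

**Corollary 2 (Cost of a safe order).** *The shortest safe order has $P+\operatorname{vc}(\Gamma)$ block updates, where $\operatorname{vc}(\Gamma)$ is the size of a minimum vertex cover.*

*Proof.* If two adjacent letters each occur once, their restriction is not a palindrome. The repeated letters of a safe order therefore form a vertex cover. Conversely, update the blocks of a minimum cover, then the remaining blocks, then the cover in reverse. Every edge restricts to a word $(i,j,i)$ or $(i,j,j,i)$. ∎

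For bilinear NMPC split into a state block and an input block, it suffices to replace $(1,2)^M$ by $(1,2)^M(1)$. This costs one extra subproblem per sampling period. By Lemma 5, the modified scheme tracks a regular minimiser as soon as $H+\frac\rho2A^\top A\succ0$, which holds for large $\rho$ independently of $M$. It tracks no other regular point.

### B. Effect of the number of sweeps and of the penalty

In Corollary 1, the program depends on the tuning. This dependence cannot be removed.

**Theorem 2.** *Fix a regular point of positive index, the weights $\alpha_i$ and an order $\sigma$. Run Algorithm 1 with the order $\sigma^M$.*

*(i) For each $\rho>0$, the point is unstable for all sufficiently large $M$.*

*(ii) If every $A_i$ has full column rank, there is $\bar\rho$ such that the point is unstable for all $\rho\ge\bar\rho$ and all $M\ge1$.*

*Proof.* Let $K$ and $W$ refer to $\sigma$. The corresponding matrices for $\sigma^M$ are $K^M$ and $W_M=(I+K+\dots+K^{M-1})W$. Note that $\operatorname{spr}T\le1$ implies $|\det(I-T)|\le2^{n+m}$.

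(i) One has $\det W_M=\det W\prod_\kappa(1+\kappa+\dots+\kappa^{M-1})$, where $\kappa$ runs over the eigenvalues of $K$. By Lemma 3(b), each factor either has a nonzero limit or tends to infinity in modulus, and at least one does the latter. By (6), $|\det(I-T)|\to\infty$.

(ii) Put $\varepsilon=1/\rho$. Dividing the subproblems and the multiplier by $\rho$ replaces $(H,\alpha_i,\rho)$ by $(\varepsilon H,\varepsilon\alpha_i,1)$ and preserves the spectrum of $T$. Now $Q_\varepsilon=A^\top A+\varepsilon H$. Since $A_i^\top A_i\succ0$, the proof of Lemma 3(a) also applies at $\varepsilon=0$, and $K_\varepsilon$ and $B_\varepsilon$ are analytic there.

*The slow modes.* The matrix $K_0$ fixes $\ker A$ pointwise. By Lemma 3(a), $\|AK_0z\|<\|Az\|$ whenever $Az\neq0$. Hence there is an analytic basis $[N_\varepsilon\ Y_\varepsilon]$, with $N_0=N$, in which

$$
K_\varepsilon=\operatorname{diag}(I+\varepsilon J_\varepsilon,\ F_\varepsilon),\qquad\operatorname{spr}F_0<1 .
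$$

Multiply the relation $\varepsilon B_\varepsilon N_\varepsilon J_\varepsilon=-Q_\varepsilon N_\varepsilon$ by $N^\top/\varepsilon$ and let $\varepsilon\to0$. This gives $J_0=-\hat B^{-1}\hat H$, where $\hat B=N^\top B_0N$ and $\hat H=N^\top HN$. As $\hat B+\hat B^\top\succ0$, one has $\hat HJ_0+J_0^\top\hat H\prec0$. By Lemma 1, $J_0$ has no imaginary eigenvalue and has an eigenvalue $\nu$ with $\operatorname{Re}\nu>0$.

*The characteristic polynomial.* By regularity, the system $HX+A^\top\Lambda=0$, $AX-\varepsilon\Lambda=I$ has a solution that is continuous at $\varepsilon=0$. It satisfies $Q_\varepsilon X=A^\top$ and $AX\to I$, so $W_MA^\top=(I-K_\varepsilon^M)X$. Write $X=N_\varepsilon X'+Y_\varepsilon X''$ and $S=(I+\varepsilon J_\varepsilon)^M$. Then

$$
\det(\lambda I-T)=\det\begin{bmatrix}\lambda I-S&0&(I-S)X'\\0&\lambda I-F_\varepsilon^M&(I-F_\varepsilon^M)X''\\-\lambda AN_\varepsilon&-\lambda AY_\varepsilon&(\lambda-1)I\end{bmatrix}.\tag{10}
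$$

Suppose that $\operatorname{spr}T\le1$ along a sequence of pairs $(\varepsilon,M)$ with $\varepsilon\to0$. After passing to a subsequence, $M$ is constant or tends to infinity, so $F_\varepsilon^M\to\bar F$ with $\operatorname{spr}\bar F<1$. One may also assume that $t:=\varepsilon M\to\bar t\in[0,\infty]$.

*Case $\bar t=\infty$.* Every eigenvalue of $S$ tends to zero or to infinity, and at least one tends to infinity. By (10), $\det(I-T)=\det(I-S)\det(I-F_\varepsilon^M)\det(AX)$ is unbounded. This is a contradiction.

*Case $\bar t<\infty$.* Here $(S-I)/t\to\bar J:=(e^{\bar tJ_0}-I)/\bar t$, read as $J_0$ if $\bar t=0$. Put $\lambda=1+t\xi$ in (10) and divide the first block row by $t$. Since $AN_\varepsilon\to0$, the determinant converges locally uniformly to $\det(\xi I-\bar J)\,\pi(1+\bar t\xi)$, where $\pi$ is a polynomial with $\pi(1)=\det(I-\bar F)\ne0$.

By Hurwitz's theorem, $T$ has an eigenvalue that tends to $e^{\bar t\nu}$ if $\bar t>0$, or equals $1+t\nu+o(t)$ if $\bar t=0$. In either case its modulus eventually exceeds $1$, which is again a contradiction. ∎

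**Remark 2.** The rank condition in (ii) holds for the formulation with copied variables in [1, Section VI-A]. Part (i) shows that, among regular points, a contraction estimate valid for all large $M$ can only hold at minimisers. The second-order sufficient condition, mentioned in [1] as one way of obtaining strong regularity, is therefore necessary for such an estimate.

## VII. Numerical example

Let $x,y\in\mathbb R^2$ be the two blocks, and put $\Lambda(x,y)=2x_1+x_2-2y_1+y_2$. Consider

$$
\text{minimise }\ \tfrac12\|x\|^2+\tfrac12\|y\|^2-1.03\,x_1y_1-1.508\,x_2y_2-0.095\,\Lambda(x,y)^2\quad\text{s.t.}\quad\Lambda(x,y)=s .
$$

The cost is strongly convex in each block, with modulus $0.05$. It takes the value $-0.03$ at $x=y=(1,0)$, which lies in $\ker\Lambda$. The critical point is thus a strict saddle for every $s$.

Take $\sigma=(1,2)$ and $\rho=0.19$, and first let $\alpha_1=\alpha_2=0$, which is the classical ADMM. The old value of $x$ is then not used, so $T$ has two zero eigenvalues. On $(y_1,y_2,\mu)$, with all decimals exact,

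$$
T-I=\begin{bmatrix}0.0609&0&-0.06\\0&1.274064&-2.508\\-0.011742&0.71859216&-1.40372\end{bmatrix}.
$$

Its characteristic polynomial is

$$
p^3+0.068756\,p^2+0.0051994488\,p+0.0000571824 .
$$

This polynomial changes sign between $-0.013$ and $-0.012$. The other two roots therefore have their sum in $(-0.0568,-0.0557)$ and their product in $(0.0043,0.0048)$. They are complex conjugates and satisfy $|1+p|^2<0.95$.

Hence $\operatorname{spr}T<0.988$, and by continuity the same holds for all small $\alpha_i>0$. As the iteration is affine, it converges to the saddle from **every** initial point when $s$ is constant, and it tracks the saddle when $s$ varies.

With the order $(1,2,1)$ and $\alpha_i=0$, the eigenvalue equation becomes

$$
\lambda-0.05+0.19\,\lambda\left(\frac{0.06^2}{\lambda-1.0609}+\frac{2.508^2}{\lambda-2.274064}\right)=0 .
$$

Both residues are now positive, so there is a root between the two poles. One extra update of $x$ has made the saddle unstable.

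## VIII. Conclusion

Stable tracking by a truncated multi-convex splitting scheme does not certify local optimality. For each tuning, a cyclic order tracks the global maximiser of some program. The orders that exclude all regular non-minimisers are exactly those that are palindromic on every coupled pair, and the shortest of them repeats a minimum vertex cover.

The examples constructed here attract slowly, and no claim is made about how often they arise in practice. Whether palindromic orders remain safe at strongly regular points without strict complementarity is left open.
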